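\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,numbers]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\X{\mathcal{X}}
\newcommand\OUI{\mathcal{O}\cup\mathcal{I}}
\newcommand\TV{\mathrm{TV}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Med{\mathrm{Med}}
\newcommand\one{\mathbf{1}}

\title{Median-of-Means with Contaminated Blocks:\\
Adversarial Outliers Reduce to i.i.d.\ Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Median-of-Means principle protects an estimator against $k$ arbitrary outliers among $n$ observations by using more than $2k$ blocks, so that most blocks are clean. We show that blocks of size $n/S$, with $S$ of order $\sqrt k\,\log^{5/2}n$, suffice if the estimator remains accurate on i.i.d.\ samples from slightly reweighted versions of the true law. This holds for every model and every loss given by a separable metric, at a fixed confidence level and for $k/n$ below a constant. The order $\sqrt k$ cannot be improved in general. Conversely, in a dominated model, an estimator that resists outliers yields one that resists reweighting. Hence a class of densities can be estimated with limiting $L_1$ error $O(\varepsilon)$ under a fraction $\varepsilon$ of adversarial outliers if and only if this is possible under i.i.d.\ misspecification of size $\varepsilon$ in total variation. The reductions do not depend on the size of the sample space. They are not computationally efficient.
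\end{abstract}

\section{Introduction}

In the $\OUI$ framework of Lecu\'e and Lerasle \cite{LL}, a sample consists of i.i.d.\ inliers and of $k$ outliers about which nothing is assumed. In particular, the outliers may be chosen after the inliers have been seen. The Median-of-Means principle (MoM) \cite{NY,HS,Mi} handles this by running an estimator on $S>2k$ blocks and taking a median. Humbert, Le Bars, Minvielle and Vayatis \cite{HLMV} applied it to kernel density estimation, and obtained for $\alpha$-H\"older densities on $\mathbb R^d$ the rate $(S\log n/n)^{\alpha/(2\alpha+d)}$. This is essentially the rate of a clean sample of size $n/k$. They proposed to study the minimax optimality of their estimator.

For H\"older classes, direct calculations give the minimax rates under contamination \cite{LG,USP}. The appeal of MoM, however, is that it needs no calculation specific to the model. This suggests a broader question: \emph{for an arbitrary model, what determines the minimax risk in the $\OUI$ framework, and how large can the blocks be?}

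Huber's model \cite{Hu} does not give the answer. Every class of distributions that is learnable in total variation remains learnable with error $O(\varepsilon)$ under Huber contamination \cite{BBKL}, but this can fail when the outliers depend on the inliers \cite{LBK}. Such dependence also has a polynomial cost in Gaussian mean testing \cite{CHLLN}. For two simple hypotheses, the contamination models are compared in \cite{VPJ}.

The closest general results are those of Blanc, Lange, Malik and Tan \cite{BLMT} and of Blanc and Valiant \cite{BV}. They show that subsampling turns an algorithm that tolerates i.i.d.\ contamination with $m$ observations into one that tolerates adaptive contamination. The sample size in \cite{BV} is of order $m^4$, times a power of the logarithm of the size of the sample space. This last factor disappears when the adversary can only delete points. When points can be added, it makes the bound void on $\mathbb R^d$.

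\paragraph{Contributions.} We compare the $\OUI$ framework with a model that has no outliers at all. Its data are i.i.d.\ from a law $Q$ that is close to the true law $P$ in total variation and has a bounded density with respect to $P$. We work with a separable metric loss, at a fixed confidence level, and with $\varepsilon=k/n$ below a constant.
\begin{itemize}
\item An estimator that tolerates reweightings of size $O(\varepsilon)$ can be made to tolerate $k$ adversarial outliers. Its error doubles, and it is run on blocks whose size is of order $n/(\sqrt k\log^{5/2}n)$ (Theorem~\ref{thm:main}). Equivalently, $m$ observations become $m+\varepsilon m^2$ up to logarithmic factors, whatever the sample space.
\item In dominated models the condition is also necessary (Theorem~\ref{thm:converse}). This characterizes the limiting $\OUI$ risk of every such model, up to numerical factors in the risk and in $\varepsilon$ (Corollary~\ref{cor}).
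\item There are models in which no procedure improves on the order $\sqrt k$ (Proposition~\ref{prop:sqrt}). If only accuracy on clean data is assumed, the classical MoM rate cannot be improved in general (Proposition~\ref{prop:mom}).
\end{itemize}
The main new ingredient is a bound on the effect of adaptive deletions on a $U$-statistic of arbitrary order (Lemma~\ref{lem:del}). Compared with \cite{BV}, we gain the optimal dependence on $m$ and $\varepsilon$, up to logarithms, and remove the dependence on the sample space. In exchange we need a metric loss, lose constant factors, and give up computational efficiency.

\section{Median-of-Means with contaminated blocks}

Let $\mathcal P$ be a set of laws on a standard Borel space $\X$. We wish to estimate a parameter $\theta(P)$ in a metric space $(\Theta,d)$. For instance, $\theta(P)$ may be the density of $P$ with the $L_1$ distance, a real functional, or the answer to a testing problem. Estimators may be randomized.

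\subsection{Outlier setup}

In the $\OUI$ framework with parameters $(n,k)$, there is an unknown fixed set $\mathcal I\subset[n]=\{1,\dots,n\}$ with $|\mathcal I|\ge n-k$ such that the $X_i$, $i\in\mathcal I$, are i.i.d.\ with law $P\in\mathcal P$. The other observations are arbitrary and may depend on these.

We also use two i.i.d.\ models. In the \emph{total variation model}, the data are i.i.d.\ from some $Q$ with $\TV(Q,P)\le\varepsilon$. In the smaller \emph{reweighting model}, $Q$ belongs to
\[
\mathcal W(P,\varepsilon)=\{Q:\ Q\le 10\,P,\ \ \TV(Q,P)\le\varepsilon\}.
\]
This describes selection bias. It never produces a point outside the support of $P$. We have not optimized the value $10$ or any other numerical constant.

\subsection{Resilient MoM}

Let $A$ be an estimator based on $m$ observations. For $Z\subset[n]$, let $B$ be a uniformly random $m$-tuple of distinct indices in $Z$. With the data held fixed, put
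\[
\Med_Z(t)=\inf\big\{\delta:\ \PP\big(d(A(X_B),t)\le\delta\big)>1/2\big\},\qquad t\in\Theta .
\]

\begin{definition}[Resilient MoM estimator]
Let
\[
\Gamma(t)=\min_{\substack{Y\subset[n]\\|Y|=n-k}}\ \max_{\substack{Z\subset Y\\|Z|=n-2k}}\ \Med_Z(t).
\]
Given a tolerance $\zeta>0$, the resilient MoM estimator is a point $\hat\theta$ with $\Gamma(\hat\theta)\le\inf\Gamma+\zeta$.
\end{definition}

The function $\Gamma$ is $1$-Lipschitz. When $\Theta$ is separable, $\hat\theta$ can therefore be chosen measurably in a countable dense set. The idea of looking for a subsample whose large subsets all agree is that of resilience \cite{SCV}. By analogy with MoM we call $S=n/m$ the number of blocks.

\begin{example}[An admissible base estimator need not be robust]
Let $\theta(P)$ be the mean of a real law whose fourth central moment is at most $1$. By H\"older's inequality, every $Q\in\mathcal W(P,\varepsilon)$ has mean within $3\varepsilon^{3/4}$ of $\theta(P)$ and variance at most $10$. The empirical mean is thus accurate in the reweighting model, although one outlier can ruin it. When $S\ll k$, almost every block contains an outlier, so a plain median over blocks can be ruined too. Theorem~\ref{thm:main} still applies.
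\end{example}

\subsection{Time complexity}

Evaluating $\Gamma$ by enumeration takes exponential time. Our results concern what is statistically possible, and we claim no efficient implementation. Table~\ref{tab} compares the three reductions.

\begin{table}[h]
\centering\small
\caption{Reductions for $k$ adversarial outliers, constants omitted}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Method & $A$ is accurate under & Block size & Efficient\\
\midrule
Classical MoM & $P$ & $n/k$ & yes\\
Subsampling \cite{BV} & i.i.d.\ contamination & $n^{1/4}/\mathrm{polylog}|\X|$ & yes\\
Resilient MoM & i.i.d.\ reweighting & $n/(\sqrt k\log^{5/2}n)$ & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical analysis}

This section gives the reductions in both directions. All proofs are in the appendix.

\subsection{Setup and assumptions}

\noindent\textbf{Assumption 1.} (Metric loss) The space $(\Theta,d)$ is separable.

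\smallskip
\noindent\textbf{Assumption 2.} (Domination) All $P\in\mathcal P$ have densities with respect to one $\sigma$-finite measure.

\smallskip
Assumption 2 is used only for the converse. The letters $c,C$ denote positive numerical constants, which may change from line to line.

\begin{definition}[Minimax risks]
$R^{\OUI}_\beta(n,k)$ is the infimum of the $\delta$ for which some estimator satisfies $\PP(d(\hat\theta,\theta(P))>\delta)\le\beta$ for all $P\in\mathcal P$ and all $\OUI$ samples with parameters $(n,k)$. The risks $R^{\TV}_\beta(n,\varepsilon)$ and $R^{\mathcal W}_\beta(n,\varepsilon)$ are defined in the same way for the two i.i.d.\ models.
\end{definition}

\subsection{Equivalence of outliers and reweighting}

We begin with deletions. For measurable $g:\X^m\to[0,1]$ and $Z\subset[n]$, let $U_g(Z)$ be the average of $g(X_B)$ over the $m$-tuples $B$ of distinct indices in $Z$.

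\begin{lemma}[Adaptive deletions]\label{lem:del}
Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$. Let $r\ge1$, $m\le n-r$ and $\gamma\in(0,1)$, and suppose that $\varepsilon'=1000\,r/(\gamma n)\le1/10$. Then
\[
\E\max_{|Z|=n-r}U_g(Z)\le\frac{50}{49}\left(\sup_{Q\in\mathcal W(P,\varepsilon')}\int g\,dQ^{m}+\gamma+C\,\frac{m\sqrt r}{n}\log^{5/2}n\right).
\]
\end{lemma}

A union bound over $Z$, with Hoeffding's inequality for $U$-statistics, would require $n/m\gtrsim r$, as in classical MoM. Instead, we gradually replace the retained points by fresh points, drawn from a reweighting of $P$ that favours large values of $g$. The loss at each step is a generalization gap. It is small because a block carries little information about a typical point outside it.

\begin{theorem}[From reweighting to outliers]\label{thm:main}
Grant Assumption 1. Let $\beta\in(0,1/3)$ and $k\ge1$, and suppose that
\[
\varepsilon'=\frac{10^4\,k}{\beta n}\le\frac1{10},\qquad S=\frac nm\ge\frac C\beta\sqrt k\,\log^{5/2}n .
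\]
Let $P$ and $\delta$ be such that $A$ is within $\delta$ of $\theta(P)$ with probability at least $1-\beta$ under $Q^m$, for every $Q\in\mathcal W(P,\varepsilon')$. Then, for every $\OUI$ sample with inlier law $P$ and parameters $(n,k)$,
\[
\PP\big(d(\hat\theta,\theta(P))>2\delta+\zeta\big)\le3\beta .
\]
In particular, $R^{\OUI}_{3\beta}(n,k)\le2R^{\mathcal W}_\beta(m,\varepsilon')$. The same bounds hold if an adversary inspects an i.i.d.\ sample of size $n$ and replaces $k$ points of its choice.
\end{theorem}

The estimator does not use $\delta$, which may depend on $P$. Any adaptivity of $A$, for instance to smoothness, is therefore inherited. As with classical MoM, an upper bound $k$ on the number of outliers is needed.

The converse holds even for the larger total variation model.

\begin{theorem}[From outliers to misspecification]\label{thm:converse}
Grant Assumptions 1 and 2. For $\beta\in(0,1/3)$ and $1\le k\le n/2$,
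\[
R^{\mathcal W}_{3\beta}\Big(n,\frac{\beta k}{2n}\Big)\le R^{\TV}_{3\beta}\Big(n,\frac{\beta k}{2n}\Big)\le2R^{\OUI}_\beta(n,k).
\]
\end{theorem}

Its proof uses the observation, exploited in \cite{LBK}, that added points can imitate deleted ones.

We now let the sample size grow. Put $\omega^{\OUI}(\varepsilon)=\limsup_nR^{\OUI}_{1/10}(n,\lfloor\varepsilon n\rfloor)$, and define $\omega^{\TV}(\varepsilon)$ and $\omega^{\mathcal W}(\varepsilon)$ likewise.

\begin{corollary}[Characterization of the limiting risk]\label{cor}
Grant Assumptions 1 and 2. There is a numerical constant $C$ such that, for $0<\varepsilon\le1/(10C)$,
\[
C^{-1}\omega^{\TV}(\varepsilon/C)\le\omega^{\OUI}(\varepsilon)\le C\,\omega^{\mathcal W}(C\varepsilon)\le C\,\omega^{\TV}(C\varepsilon).
\]
In particular, for any class of densities on $\mathbb R^d$ with the $L_1$ loss, if one of the three functions is $O(\varepsilon)$ as $\varepsilon\to0$, then so are the other two.
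\end{corollary}

For this limiting statement, the result of \cite{BV} on deletions could take the place of Lemma~\ref{lem:del}. The finite-sample bound of Theorem~\ref{thm:main} does not follow from it.

\section{Sharpness}

We first show that the number of blocks in Theorem~\ref{thm:main} is optimal up to the logarithm. The lower bound applies to all estimators, whether or not they use blocks.

\begin{proposition}[The order $\sqrt k$ is necessary]\label{prop:sqrt}
For all $1\le k\le n/2$ there are a class of densities on $[0,1]$ and a parameter $\theta(P)\in\{0,1\}\subset\mathbb R$ such that
\[
R^{\mathcal W}_{1/10}\big(\lceil Cn/\sqrt k\rceil,\varepsilon\big)=0\ \text{ for every }\varepsilon,
\qquad R^{\OUI}_{3/10}(n,k)\ge1/2 .
\]
\end{proposition}

Next, accuracy under $P$ alone gives nothing better than the clean rate at sample size $n/k$. The class below is a variant of those in \cite{BBKL,LBK}, tuned to a polynomial rate.

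\begin{proposition}[Optimality of the classical MoM rate]\label{prop:mom}
For every $a\in(0,1)$ there is a class of densities on $\mathbb R$ such that, for the $L_1$ loss, all $m\ge1$ and all $1\le k\le n/2$,
\[
R^{\OUI}_{1/10}(m,0)\le10\,m^{-a},\qquad R^{\OUI}_{1/10}(n,k)\ge c\,(k/n)^a .
\]
\end{proposition}

By \cite{BBKL}, this class has limiting risk $O(\varepsilon)$ in Huber's model. That model therefore cannot replace reweighting in Theorem~\ref{thm:main}.

\section{Conclusion}

In dominated models with a separable metric loss, adversarial outliers and i.i.d.\ selection bias have the same limiting risk, up to constant factors in the error and in the contamination level. At a fixed confidence level, the worst-case cost of passing from the second to the first is a factor $\sqrt k$ in the sample size, up to logarithms.

Three questions remain. We do not know whether the logarithms are needed. The dependence on $\beta$ is polynomial, and we have not tried to optimize it. Finally, Proposition~\ref{prop:sqrt} uses the bound on $dQ/dP$, so a smaller cost may be possible if $A$ is accurate on the whole total variation ball.

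\appendix
\begin{center}\large APPENDIX\end{center}

\section{Technical proofs}

The proof of Lemma~\ref{lem:del} borrows several devices: greedy relabelling from the sampling of dense graphs \cite{GGR,MS}, an information bound on the adversary's choices as in \cite{BV}, chaining of information bounds \cite{AAV}, stopped chains \cite{Os}, and tests by betting \cite{WR}. We first prove a comparison between two exchangeable sequences.

\begin{lemma}[Transfer]\label{lem:transfer}
Under each of two laws $\PP_0,\PP_1$, let $D_1,D_2,\ldots\in[-1,1]$ be i.i.d.\ given a latent variable, with conditional mean $h$ and conditional second moment $v$. Let $0<\alpha\le\varepsilon\le1/115$ and $\sigma^2\ge\alpha$. Assume that:
\begin{itemize}
\item[(a)] there is an event $K$, determined by the latent variable, with $\PP_1(K^c)\le\varepsilon$ and $\E_1[v\one_K]\le\sigma^2$;
\item[(b)] for $j\le\varepsilon/\alpha$, the densities $p_0,p_1$ of $(D_1,\dots,D_j)$ satisfy $\int(\sqrt{p_0}-\sqrt{p_1})^2\le j\alpha$.
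\end{itemize}
Then there is a function $w=w(h)\in[0,9]$ such that, with $\ell=\log(e/\alpha)$,
\[
\E_0|w-1|\le920\,\varepsilon,\qquad \E_1[h\one_K]\le\E_0[wh]+C\ell^2\sigma\sqrt\alpha .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be a function of $D_1,\dots,D_j$, with $j\le\varepsilon/\alpha$. The identity $p_1-p_0=2\sqrt{p_1}(\sqrt{p_1}-\sqrt{p_0})-(\sqrt{p_1}-\sqrt{p_0})^2$ gives
\begin{equation}\label{H1}
|\E_1\varphi-\E_0\varphi|\le2\sqrt{j\alpha\,\E_1\varphi^2}+j\alpha\|\varphi\|_\infty .
\end{equation}
Since $p_0\le2p_1+2(\sqrt{p_0}-\sqrt{p_1})^2$, and symmetrically, for $0\le\varphi\le1$ we have
\begin{equation}\label{H2}
\E_0\varphi\le2\E_1\varphi+2j\alpha,\qquad\E_1\varphi\le2\E_0\varphi+2j\alpha .
\end{equation}

Put $\eta_0=8\ell\sigma\sqrt\alpha/\varepsilon$. We will show that, for every $\eta\ge\eta_0$,
\begin{equation}\label{star}
\E_1[h\one_K]\le\E_0\max(h,-\eta)+8\,\E_0(h-\eta)_++115\,\varepsilon\eta+C\ell^2\sigma\sqrt\alpha .
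\end{equation}
Let $J$ be the largest power of two not exceeding $\varepsilon/\alpha$. Then $\varepsilon/2<J\alpha\le\varepsilon$, so
\begin{equation}\label{J}
J\eta\ge1,\qquad \sigma^2/(J\eta^2)\le\varepsilon .
\end{equation}
Write $\bar D_j$ for the mean of $D_1,\dots,D_j$, and $\xi=\bar D_J-h$. Given the latent variable, $\xi$ has mean zero and second moment at most $v/J$. Note that $(|\xi|-\eta)_+\le\xi^2/\eta$. Let $\psi$ be the projection of $\mathbb R$ onto $[-2\eta,3\eta]$.

\emph{Step 1: from $h$ to an average, under $\PP_1$.}
We have $\bar D_J\le\psi(\bar D_J)+(h-2\eta)_++(|\xi|-\eta)_+$. Multiply by $\one_K$, take expectations, and use (a), \eqref{J} and $\psi\ge-2\eta$. This gives
\begin{equation}\label{s1}
\E_1[h\one_K]\le\E_1\psi(\bar D_J)+\E_1[(h-2\eta)_+\one_K]+3\varepsilon\eta .
\end{equation}

\emph{Step 2: a stopped chain.}
In this step $i,j$ range over $1,2,4,\dots,J$. There are $L\le2\ell$ such values. Put $A_1=\psi(D_1)$ and $A_j=\psi(\bar D_j)-\psi(\bar D_{j/2})$ for $j\ge2$. As $\psi$ is $1$-Lipschitz and $\psi(0)=0$, we have $\E_1[A_j^2\one_K]\le\sigma^2/j$. Define
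\[
\tau_j^2=\frac{L\sigma^2}{\varepsilon j},\qquad
\tilde A_j=A_j\one\{|A_i|\le\tau_i\text{ for all }i\le j\},\qquad
F=\{|A_j|>\tau_j\text{ for some }j\}.
\]
Markov's inequality gives $\PP_1(F)\le2\varepsilon$, and then \eqref{H2} gives $\PP_0(F)\le6\varepsilon$. The sum $\sum_j\tilde A_j$ telescopes to a value in $[-2\eta,3\eta]$, and equals $\psi(\bar D_J)$ outside $F$. The two thus differ by at most $5\eta\one_F$.

Moreover, $|\tilde A_j|\le\tau_j$ and $\E_1\tilde A_j^2\le\sigma^2/j+\varepsilon\tau_j^2=(L+1)\sigma^2/j$. By \eqref{H1} and $j\alpha\le\varepsilon$,
\[
|\E_1\tilde A_j-\E_0\tilde A_j|\le2\sigma\sqrt{(L+1)\alpha}+\sigma\sqrt{L\alpha}.
\]
Summing over $j$,
\begin{equation}\label{s2}
\E_1\psi(\bar D_J)\le\E_0\psi(\bar D_J)+40\,\varepsilon\eta+C\ell^{3/2}\sigma\sqrt\alpha .
\end{equation}

\emph{Step 3: from the average back to $h$, under $\PP_0$.}
The difference $\psi(\bar D_J)-\max(h,-\eta)$ is at most $4\eta$, and also at most $\xi+(|\xi|-\eta)_+$. Its conditional expectation is therefore at most $4\eta\min(1,s)$, where $s=v/(J\eta^2)$.

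Let $\Sigma=\sum_{l\le J}D_l^2/(J\eta)^2$. Given the latent variable, its terms are independent, lie in $[0,1]$ by \eqref{J}, and have total mean $s$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional expectation of $\min(1,\Sigma)\ge1-e^{-\Sigma}$ is at least $1-e^{-s/2}\ge\min(1,s)/3$.

By (a) and \eqref{J}, $\E_1\min(1,\Sigma)\le2\varepsilon$. By \eqref{H2}, $\E_0\min(1,\Sigma)\le6\varepsilon$. Hence $\E_0\min(1,s)\le18\varepsilon$, and
\begin{equation}\label{s3}
\E_0\psi(\bar D_J)\le\E_0\max(h,-\eta)+72\,\varepsilon\eta .
\end{equation}

\emph{Step 4: the upper tail.}
We may assume $\eta<1/2$, since otherwise $(h-2\eta)_+=0$. Put $\kappa=\sqrt\alpha/\sigma\le1$ and $\lambda=\kappa/4$. For $u\in[\eta,1/2]$, let
\[
j=\Big\lceil\frac{\ell}{\lambda u}\Big\rceil\le\frac{8\ell}{\kappa u}\le\frac\varepsilon\alpha,
\qquad \Pi=\prod_{l\le j}\big(1+\lambda(D_l-u)\big).
\]
Condition on the latent variable. If $h\le u$, then $\Pi$ has mean at most $1$, so $\Pi\ge1/\alpha$ has probability at most $\alpha$.

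If $h-\kappa v>2u$, then $(D_l-u)^2$ has mean at most $v$. Using $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, the mean of $1/\Pi$ is at most
\[
\big(1-\lambda(h-u)+2\lambda^2v\big)^j\le e^{-j\lambda u}\le\alpha/e .
\]
So $\Pi\ge1/\alpha$ has probability at least $1/2$. By \eqref{H2},
\[
\PP_1(h-\kappa v>2u)\le2\PP_1(\Pi\ge1/\alpha)\le4\PP_0(h>u)+4\alpha+4j\alpha
\le4\PP_0(h>u)+\frac{64\,\ell\alpha}{\kappa u}.
\]
Integrate over $u\in[\eta,1/2]$ and multiply by $2$. As $\eta\ge1/J\ge\alpha$, we obtain
\[
\E_1(h-\kappa v-2\eta)_+\le8\,\E_0(h-\eta)_++128\,\ell^2\sigma\sqrt\alpha .
\]
Since $\kappa\E_1[v\one_K]\le\sigma\sqrt\alpha$, it follows that
\begin{equation}\label{s4}
\E_1[(h-2\eta)_+\one_K]\le8\,\E_0(h-\eta)_++C\ell^2\sigma\sqrt\alpha .
\end{equation}
Inequalities \eqref{s1}--\eqref{s4} prove \eqref{star}.

\emph{Step 5: the weight.}
Choose a quantile $\eta_*\ge0$ and a function $a=a(h)\in[0,1]$ with $a=1$ on $\{|h|>\eta_*\}$, $a=0$ on $\{|h|<\eta_*\}$, and $\E_0a=115\,\varepsilon$. Let $w=1+8a$ if $h>0$, and $w=1-a$ otherwise. Then $\E_0|w-1|\le920\,\varepsilon$. Also $wh=h+a|h|+7ah_+$ and $a|h|=a\eta_*+(|h|-\eta_*)_+$. Therefore
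\[
\E_0[wh]\ge\E_0\max(h,-\eta_*)+8\,\E_0(h-\eta_*)_++115\,\varepsilon\eta_* .
\]
Apply \eqref{star} with $\eta=\max(\eta_*,\eta_0)$. Its first two terms are non-increasing in $\eta$, and $\varepsilon\eta\le\varepsilon\eta_*+8\ell\sigma\sqrt\alpha$. The lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:del}}]
Put
\[
\varepsilon=r/n,\qquad p=400\,m/n,\qquad M=pn,\qquad \alpha=C_1p\,\varepsilon\log(e/\varepsilon),
\]
where $C_1\ge2$ is a numerical constant fixed in Step 3. The claim is trivial unless its last term is below $1$. Taking $C$ large, we may thus assume $p\le1$, $\alpha\le\varepsilon$ and $M\alpha\le1/4$. Note that $\varepsilon\le10^{-4}$. Let $Z$ be a maximizing set, chosen as a measurable function of $X=(X_1,\dots,X_n)$.

\emph{Step 1: smoothing.}
For a finite multiset $Y$, let $\bar g(Y)$ be the average of $g$ over the $m$-tuples drawn without replacement from $Y$, with $\bar g(Y)=0$ if $|Y|<m$. Let $G(B)$ be the expectation of $\bar g(Y)$ when $Y$ keeps each element of $B$ independently with probability $1/2$.

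Encode this thinning by independent signs $(s_x)_{x\in B}$, with $s_x=1$ if $x$ is kept. Then $G(B)-G(B-x)=\E[s_x\bar g(Y)]$. By Bessel's inequality,
\begin{equation}\label{bessel}
\sum_{x\in B}\big(G(B)-G(B-x)\big)^2\le\operatorname{Var}\bar g(Y)\le\frac14 .
\end{equation}

\emph{Step 2: hybrid blocks.}
For $u\in[0,1]$ and a finite measure $\Lambda$, define a random block $B$ as follows. Mark each index of $[n]$ independently with probability $up$. Take the points $X_i$ with $i$ marked and in $Z$, and add an independent Poisson process of intensity $M\Lambda$. Put $\Phi(u,\Lambda)=\E[G(B)\mid X]$.

A $\mathrm{Bin}(n-r,p/2)$ variable has mean at least $100m$. By Chebyshev's inequality, it is at least $m$ with probability at least $49/50$. Hence
\begin{equation}\label{start}
\Phi(1,0)\ge\tfrac{49}{50}\,U_g(Z).
\end{equation}

Fix a large integer $T$. Starting from $(1,0)$, we make $T$ moves
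\[
(u,\Lambda)\longmapsto(u-1/T,\ \Lambda+wP/T).
\]
At each move we will choose a measurable weight $w=w(X,x)$ such that
\begin{equation}\label{budget}
0\le w\le9,\qquad\E\int|w-1|\,dP\le920\,\varepsilon .
\end{equation}
Suppose the earlier weights satisfy \eqref{budget}, and let $(u,\Lambda)$, $u\ge1/T$, be the current state. Consider two experiments.
\begin{itemize}
\item Under $\PP_0$, the point $x\sim P$ is independent of $X$. Given the latent variable $(X,x)$, the blocks $B_1,B_2,\dots$ are i.i.d.\ copies of $B$.
\item Under $\PP_1$, an index $i$ is uniform on $[n]$ and independent of $X$, and $x=X_i$. Given the latent variable $(X,i)$, the blocks are i.i.d.\ copies of $B$ with $i$ left unmarked.
\end{itemize}
In both, set $D_l=G(B_l+x)-G(B_l)$. We check the hypotheses of Lemma~\ref{lem:transfer}.

Take $K=\{i\in Z\}$, so that $\PP_1(K^c)=\varepsilon$. The marks are independent, so \eqref{bessel} gives
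\[
upn\,\E_1[v\one_K]=\E\sum_{i\in Z\text{ marked}}\big(G(B)-G(B-X_i)\big)^2\le\frac14 .
\]
Thus (a) holds with $\sigma^2=1/(4uM)\ge\alpha$.

\emph{Step 3: the information in $j$ blocks.}
Let $j\le\varepsilon/\alpha$, so that $jp\le1/2$. Draw $j$ blocks as under $\PP_0$. Let $\mathcal M$ be the array of marks, and $\mathcal C$ the set of indices marked at least once. Each index lies outside $\mathcal C$ with probability $q=(1-up)^j\ge1/2$. Let $V$ consist of the set $Z\cap\mathcal C$ and the $j$ Poisson processes. The variable $W=(\mathcal M,X_{\mathcal C},V)$ determines the blocks.

Given $(\mathcal M,X_{\mathcal C})$, the $X_i$ with $i\notin\mathcal C$ are i.i.d.\ with law $P$. By superadditivity of relative entropy with respect to a product measure,
\begin{equation}\label{info}
\E\sum_{i\notin\mathcal C}\KL\big(\mathcal L(X_i\mid W)\,\|\,P\big)
\le I(X_{\mathcal C^c};V\mid\mathcal M,X_{\mathcal C})
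\le\E\,\KL\big(\mathcal L(V\mid X,\mathcal M)\,\|\,\nu_{\mathcal M}\big)
\end{equation}
for any reference law $\nu_{\mathcal M}$ that depends only on $\mathcal M$. Under $\nu_{\mathcal M}$, let each index of $\mathcal C$ be deleted independently with probability $\varepsilon$, and let the Poisson processes be independent with intensity $M(1-u)P$.

Since $\E|\mathcal C\setminus Z|\le jM\varepsilon$ and $\E|\mathcal C|\le jM$, the set $Z\cap\mathcal C$ contributes at most
\[
jM\varepsilon\log\frac1\varepsilon+jM\log\frac1{1-\varepsilon}
\]
to the right side of \eqref{info}. If $u<1$, then $\Lambda=(1-u)\bar wP$, where $\bar w$ is the average of the earlier weights. Each Poisson process contributes
\[
M(1-u)\,\E\int(\bar w\log\bar w-\bar w+1)\,dP\le M\,\E\int(\bar w-1)^2dP\le8\cdot920\,M\varepsilon .
\]
If $u=1$, it contributes nothing. So \eqref{info} is at most $CjM\varepsilon\log(e/\varepsilon)$, where $C$ does not depend on $C_1$.

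Let $b(W)=|\mathcal C^c|/(nq)$, and let $P_W$ be the average of $\mathcal L(X_i\mid W)$ over $i\notin\mathcal C$. Leaving $i$ unmarked is the same as conditioning on $i\notin\mathcal C$. Hence $(W,x)$ has law $\mathcal L(dW)\,b(W)P_W(dx)$ under $\PP_1$, and $\mathcal L(dW)P(dx)$ under $\PP_0$. The relative entropy of the first law with respect to the second is
\[
\E[b\log b]+\E\big[b\,\KL(P_W\|P)\big].
\]
The first term is at most $\operatorname{Var}b=(1-q)/(nq)\le2jp/n\le2jp\varepsilon$. By convexity, the second is at most $1/(nq)$ times the left side of \eqref{info}. The total is at most $j\alpha$ if $C_1$ is large enough.

Relative entropy dominates the squared Hellinger distance. Also, $(D_1,\dots,D_j)$ is the same function of $(W,x)$ in both experiments. This proves (b).

\emph{Step 4: summing the moves.}
Take the weight $w$ given by Lemma~\ref{lem:transfer}. Under $\PP_0$ it is a function of $(X,x)$, and it satisfies \eqref{budget}. Let $\phi(t)=\Phi(u-t,\Lambda+twP)$ for $0\le t\le1/T$.

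Differentiating in the Poisson intensity and in the marking probabilities gives
\[
\phi'(0)=M\int w(x)\,\E[G(B+x)-G(B)\mid X]\,P(dx)
-p\sum_{i\in Z}\E[G(B^{-i}+X_i)-G(B^{-i})\mid X],
\]
where $B^{-i}$ is the block with $i$ unmarked. Thus $\E\phi'(0)=M(\E_0[wh]-\E_1[h\one_K])$. Differentiating again expresses $\phi''$ as an integral of second differences of $G$ against a signed measure of total variation at most $(10M)^2$. So $|\phi''|\le200M^2$.

By Lemma~\ref{lem:transfer}, the move decreases $\E\Phi$ by at most
\[
\frac{C\ell^2\sqrt{M\alpha}}{T\sqrt u}+\frac{100M^2}{T^2}.
\]
Sum over $u=1,1-1/T,\dots,1/T$, and note that $\ell\le C\log n$ and $M\alpha\le Cp^2r\log n$. With $\bar w$ now the average of all $T$ weights,
\begin{equation}\label{end}
\E\Phi(1,0)\le\E\Phi(0,\bar wP)+Cp\sqrt r\log^{5/2}n+100M^2/T .
\end{equation}

By \eqref{budget} and Markov's inequality, $\int|\bar w-1|\,dP\le\varepsilon'$ with probability at least $1-\gamma$. On this event, the normalized law $Q=\bar wP/\int\bar w\,dP$ satisfies $\TV(Q,P)\le\varepsilon'$ and $Q\le9P/(1-\varepsilon')\le10P$. Given its size, the block in state $(0,\bar wP)$ is an i.i.d.\ sample from $Q$. Hence
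\[
\E\Phi(0,\bar wP)\le\sup_{Q\in\mathcal W(P,\varepsilon')}\int g\,dQ^m+\gamma .
\]
Combine this with \eqref{start} and \eqref{end}, and let $T\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
In both contamination models there is an i.i.d.\ sample $X'_1,\dots,X'_n$ from $P$ that agrees with the data on a set $Y_0$ of $n-k$ indices. In the $\OUI$ framework, it is obtained by completing the inliers with independent draws.

Let $g(x_1,\dots,x_m)$ be the probability that $d(A(x_1,\dots,x_m),\theta(P))>\delta$. Apply Lemma~\ref{lem:del} to $X'$ with $r=2k$ and $\gamma=\beta/5$. For $C$ large, its last term is at most $\beta/5$. By Markov's inequality,
\[
\PP\Big(\max_{|Z|=n-2k}U_g(Z)\ge\frac12\Big)\le2\cdot\frac{50}{49}\cdot\frac{7\beta}5\le3\beta .
\]
Outside this event, $\Med_Z(\theta(P))\le\delta$ for all $Z\subset Y_0$ of size $n-2k$. So $\Gamma(\theta(P))\le\delta$ and $\Gamma(\hat\theta)\le\delta+\zeta$.

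Let $Y$ attain the minimum in $\Gamma(\hat\theta)$. The set $Y\cap Y_0$ contains some $Z$ of size $n-2k$. Two events of probability above $1/2$ intersect, so
\[
d(\hat\theta,\theta(P))\le\Med_Z(\hat\theta)+\Med_Z(\theta(P))\le2\delta+\zeta.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:converse}}]
The first inequality is immediate. For the second, let $\hat A$ have error at most $\delta$ with probability at least $1-\beta$ in the $\OUI$ framework. Permuting its input at random preserves this guarantee, so we may assume that its law depends only on the multiset of observations.

Let $\mu$ be a probability measure dominating $\mathcal P$, let $\Theta_0\subset\Theta$ be countable and dense, and fix $\zeta>0$. Put $s=\lfloor k/2\rfloor$ and $N=n-2s$. Given $y\in\X^N$ and $t\in\Theta_0$, say that:
\begin{itemize}
\item a pair $(a,b)\in\X^s\times\X^s$ \emph{supports} $t$ if $d(\hat A(y,a,b),t)\le\delta+\zeta$ with probability above $1/2$;
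\item $a$ is \emph{good} for $t$ if $(a,b)$ supports $t$ for $\mu^s$-almost every $b$;
\item $t$ is \emph{admissible} if the set of its good $a$ has positive $\mu^s$-measure.
\end{itemize}
The new estimator takes its first $N$ observations as $y$ and returns the first admissible $t$, or a fixed point if there is none.

Suppose $t,t'$ are admissible, with good sets $E,E'$. By Fubini's theorem and the symmetry in $(a,b)$, almost every pair in $E\times E'$ supports both. So $d(t,t')\le2(\delta+\zeta)$. Fix $t_0\in\Theta_0$ within $\zeta$ of $\theta(P)$. It remains to show that $t_0$ is admissible with probability at least $1-3\beta$, for the error is then at most $2\delta+3\zeta$.

Let $\TV(Q,P)\le\beta k/(2n)$. Couple $Y\sim Q^N$ with $X\sim P^N$, using in each coordinate the maximal coupling with independent residuals. By Markov's inequality, the event $F$ that they differ in at most $s$ coordinates has probability at least $1-\beta$. On $F$, let $a$ list the $X_i$ with $X_i\ne Y_i$, completed to length $s$ by independent draws from $\mu$. Given $Y$ and $F$, the law of $a$ is absolutely continuous with respect to $\mu^s$. So if $t_0$ is not admissible for $Y$, then on $F$ the list $a$ is almost surely not good.

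For any $b$, the multiset $(Y,a,b)$ consists of $X$ and $2s\le k$ other points. When $F$ holds and $a$ is not good, an adversary can draw $b$ from $\mu^s$ conditioned on $(a,b)$ not supporting $t_0$. Then $\hat A$ errs by more than $\delta$ with probability at least $1/2$. Hence $\PP(F,\ a\text{ not good})\le2\beta$, which completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
In either i.i.d.\ model, a failure probability of $3/10$ can be reduced to $1/30$ at the cost of a factor $3$ in the error. Indeed, run the estimator on a large constant odd number of independent samples, and return the output with the smallest median distance to the outputs. If most outputs are within $\delta$ of $\theta(P)$, the chosen one is within $3\delta$.

The first inequality now follows from Theorem~\ref{thm:converse} with $\beta=1/10$. For the second, apply Theorem~\ref{thm:main} with $\beta=1/30$ and $k=\lfloor\varepsilon n\rfloor$. For fixed $m$, its condition on $n/m$ holds for all large $n$. The constant $C=3\cdot10^5$ works.
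\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sqrt}}]
We use the birthday phenomenon. Let $L=\lceil5n^2/k\rceil$, and divide $[0,1]$ into $H$ equal cells, with $H$ large. The model consists of the uniform law $P_0$, with $\theta=0$, and of the uniform laws $P_T$ on unions $T$ of $L$ cells, with $\theta=1$.

Let $A$ return $1$ if two of its $m$ observations share a cell, and $0$ otherwise. A law $Q\le10P_T$ is carried by $L$ cells. The probability of no collision is largest when these cells are equally likely, so it is at most $e^{-m(m-1)/(2L)}$. This is below $1/10$ for $m=\lceil Cn/\sqrt k\rceil$. Under $Q\le10P_0$, a collision has probability at most $5m^2/H$, which is below $1/10$ for $H$ large. This proves the first claim.

Now draw $T$ uniformly, and $X\sim P_T^{n-k}$. Call a point a \emph{repeat} if an earlier point lies in its cell. The expected number of repeats is at most $n^2/(2L)\le k/10$. Form $Y$ by replacing each repeat with an independent uniform point. Given the positions of the repeats, the other points are uniform in distinct, uniformly chosen cells. So for $H$ large, $Y$ can be coupled to equal some $Y'\sim P_0^{n-k}$ with probability at least $9/10$.

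With probability at least $4/5$, we have $Y=Y'$ and at most $k$ repeats. In that case, take the union of $X$ and the new points, and pad it with zeros to size $n$. This multiset is both $X$ plus $k$ points and $Y'$ plus $k$ points. Present it in uniformly random order under either hypothesis. Any estimator then errs by at least $1/2$ with probability at least $2/5$ under one of the two hypotheses. By averaging, it does so for some fixed law and some fixed set of inlier indices.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mom}}]
For $D\ge1$ and $s\in\{0,1\}^D$, split $[1,2]$ into $D$ pairs of equal cells. Let $u_s$ be the uniform density on the $D$ cells that $s$ selects, one in each pair. For $t\in\{1/4,1/8,\dots\}$ put
\[
f_{t,s}=(1-t-t^{1/a})\one_{[0,1]}+t\,u_s+t^{1/a}\one_{J_{t,s}},
\]
where the $J_{t,s}$ are disjoint unit intervals in $(2,\infty)$. The class consists of all the $f_{t,s}$.

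Given $m$ clean observations, return $f_{t,s}$ if one of them falls in $J_{t,s}$, and $\one_{[0,1]}$ otherwise. If $mt^{1/a}\ge\log10$, this is exact with probability at least $9/10$. Otherwise its error is at most $4t\le10\,m^{-a}$.

Conditioning $f_{t,s}$ on $[0,2]$ moves it by $t^{1/a}$ in total variation. Let $s$ be uniform. After $n$ observations from the conditioned law, at least $D-n$ bits of $s$ remain independent and uniform. On each corresponding pair of cells, any estimate has $L_1$ error at least $t/D$ for one of the two values of the bit. The total error is thus at least $t/3$ with probability tending to $1$ as $D\to\infty$.

Hence $R^{\TV}_{3/10}(n,\varepsilon)\ge t/3$ whenever $t\le\varepsilon^a$. Take $\varepsilon=k/(20n)$ and the largest such $t$, which is at least $\varepsilon^a/4$. Theorem~\ref{thm:converse} gives the result.
\end{proof}

\end{document}
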